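# A Coupling Proof of the Bayes-optimal Errors of Deep Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a deep non-linear network with Gaussian weights when the sample size, the input dimension and the widths diverge proportionally. Cui, Krzakala and Zdeborová conjectured closed formulas for the Bayes-optimal test error in regression and classification. We give a short proof in two steps. First, the outputs of the network can be coupled to those of a noisy linear function with vanishing error per sample. Second, the discrepancy in such a coupling carries too little information to change the Bayes error. No interpolation or free-entropy concentration is needed. The proof covers correlated inputs, discontinuous activations and noiseless classification. Noiseless regression requires some regularity of the activation, as we show by a counterexample.

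## 1. Introduction

How well can a random neural network be predicted from a given number of examples? For targets without hidden layers, the answer is known rigorously [4]. For deep targets of extensive width, Cui, Krzakala and Zdeborová [1] answered it with the replica method. According to their formulas, proportionally many samples reveal only the linear part of the target, and the remainder acts as independent Gaussian noise.

Camilli, Tieplova, Bergamin and Barbier [3] proved this picture for isotropic inputs and smooth networks, by analysing the posterior over all the weights. Here we never examine that posterior. The Bayes error depends only on the law of the labels given the inputs, and we compare this law directly with that of a single-layer model.

**Main contributions.**

- We prove the regression and classification formulas of [1] (Theorem 3.1), for general input covariance and layer-dependent activations. The reduction to a single layer consists of two lemmas and an induction, all in Section 3.
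- We solve the single-layer model directly (Appendix A), so that no replica formula is imported.
- We treat noiseless regression for smooth activations such as $\tanh$, and show that the formula is false there for the sign activation (Appendix B).
- As by-products, ridge regression trained on the network's labels is Bayes-optimal (Section 4), and the reduction persists for all subquadratic sample sizes (Section 5).

### 1.1 Related works

**Rigorous reductions.** The closest work is [3], which followed the one-hidden-layer analysis of [2]. It assumes identity covariance, an odd $C^2$ activation with bounded derivatives, and a smooth readout followed by Gaussian noise. Its proof uses two nested interpolations and a concentration theorem for the multilayer free entropy. It then relies on the method of [4] to pass from mutual information to test error, and on the main theorem of [4] for the formula. It gives a convergence rate for the mutual information, which we do not pursue, and it reaches $n=o(d^{3/2})$.

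**Gaussian approximation.** The coupling in Lemma 3.2 is the martingale method of Eldan, Mikulincer and Zhai [5]. Our observation is that, for a neural layer, the quadratic variation is an entrywise product with the Gram matrix of the inputs. It therefore concentrates even when there are more samples than neurons. Layerwise induction in Wasserstein distance appears in [6], for a fixed set of inputs. The linearization of the kernel goes back to [7].

**Information and prediction.** Bounding excess risk by mutual information, as in Lemma 3.4, is classical [8]. We apply it to the discrepancy of a coupling, in the spirit of the continuity of entropy in Ornstein's $\bar d$ distance and in Wasserstein distance [9].

**Cavity method.** Appendix A adapts the standard cavity method for log-concave measures [10]. See [11] for recent leave-one-out results on Bayesian generalized linear models.

## 2. Setting

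The inputs $x_\mu\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ are independent. The spectral distribution of $\Sigma$ converges weakly to $\mu_\Sigma$, the quantity $\operatorname{tr}\Sigma^2/d$ is bounded, and $s_0=\int z\,d\mu_\Sigma>0$. In particular $\operatorname{tr}\Sigma/d\to s_0$. With $k_0=d$ and $h^0_\mu=x_\mu$, the labels are

$$
h^\ell_\mu=\sigma_\ell\Big(\frac{W_\ell h_\mu^{\ell-1}}{\sqrt{k_{\ell-1}}}\Big),\qquad S_\mu=\frac{a\cdot h^L_\mu}{\sqrt{k_L}},\qquad y_\mu=f(S_\mu+\sqrt\Delta\,\xi_\mu).\tag{1}
$$

The entries of $W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}}$, $a$ and $\xi$ are independent centered Gaussians of variances $\Delta_\ell>0$, $\Delta_a>0$ and $1$. The depth $L$ and the noise $\Delta\ge0$ are fixed, and $k_\ell/d\to\gamma_\ell\in(0,\infty)$.

In regression, $f$ is the identity and the loss is quadratic. In classification, $f=\operatorname{sign}$ and the loss is 0–1. The *Bayes error* $e_n$ is the least expected loss on a fresh sample among all predictors trained on $n$ samples. It is non-increasing in $n$.

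Throughout, $Z$ is a standard Gaussian, and $C$ denotes constants independent of $d$ and of the sample size. Define recursively

$$
r_\ell=\Delta_\ell s_{\ell-1},\quad s_\ell=\mathbb E\sigma_\ell(\sqrt{r_\ell}Z)^2,\quad \kappa_1^{(\ell)}=\frac{\mathbb E[Z\sigma_\ell(\sqrt{r_\ell}Z)]}{\sqrt{r_\ell}},\quad (\kappa_*^{(\ell)})^2=s_\ell-r_\ell(\kappa_1^{(\ell)})^2 .
$$

The activations are measurable and of polynomial growth, with $s_\ell>0$ and $\mathbb E\sigma_\ell(\sqrt{r_\ell}Z)=0$. The last condition holds for all odd activations. As in [1], set

$$
\rho=\Delta_a\prod_{\ell=1}^L(\kappa_1^{(\ell)})^2\Delta_\ell,\qquad \epsilon_r=\Delta+\Delta_a\sum_{\ell=1}^L(\kappa_*^{(\ell)})^2\prod_{j>\ell}(\kappa_1^{(j)})^2\Delta_j .
$$

With $\bar\rho=\rho s_0$, the sum telescopes to $\epsilon_r=\Delta+\Delta_as_L-\bar\rho$. We assume $\epsilon_r>0$, which excludes only noiseless linear networks. The *equivalent shallow target* is

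$$
S^{\rm eq}_\mu=\sqrt{\rho/d}\;\theta\cdot x_\mu+\sqrt{\epsilon_r-\Delta}\;\xi'_\mu,\qquad y^{\rm eq}_\mu=f(S^{\rm eq}_\mu+\sqrt\Delta\,\xi_\mu),\tag{2}
$$

where $\theta$ and $\xi'$ are independent standard Gaussian vectors.

## 3. Bayes-optimal Error

Let $\Phi$ be the standard Gaussian distribution function. Put $g\equiv1$ for regression and $g(t)=\Phi'(t)^2/(\Phi(t)\Phi(-t))$ for classification. Consider the system

$$
q=\Psi(\hat q):=\int\frac{\hat q\rho^2z^2}{1+\hat q\rho z}\,d\mu_\Sigma(z),\qquad \hat q=\frac\alpha V\,\mathbb E\,g\big(\sqrt{q/V}\,Z\big),\qquad V=\bar\rho+\epsilon_r-q,\tag{3}
$$

and the associated error

$$
\mathcal E(\alpha,\epsilon_r)=\begin{cases}\bar\rho+\epsilon_r-q&\text{(regression)},\\[2pt] \dfrac1\pi\arccos\sqrt{\dfrac q{\bar\rho+\epsilon_r}}&\text{(classification)}.\end{cases}\tag{4}
$$

**Theorem 3.1.** *Let $n/d\to\alpha\in(0,\infty)$. In the case of regression with $\Delta=0$, assume also that*

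> **(R)** *the activations are odd, and the last non-linear one is $C^2$ with bounded first and second derivatives.*

*Then (3) has a unique solution with $\hat q>0$, and $e_n\to\mathcal E(\alpha,\epsilon_r)$.*

These are the formulas of [1], with their $q$ multiplied and their $\hat q$ divided by $\prod_\ell(\kappa_1^{(\ell)})^2$. The regression equation in the main text of [1] has an extra prefactor $1/2$. This is a misprint, absent from the shallow derivation in its Appendix B.

For random vectors $A,B\in\mathbb R^N$ and inputs $X=(x_1,\dots,x_N)$, write

$$
D(A,B)^2=\frac1N\,\mathbb E\,W_2^2\big(\operatorname{law}(A|X),\operatorname{law}(B|X)\big),
$$

where $W_2$ is the quadratic Wasserstein distance. We use its standard properties [12]. The quantity $D^2$ is the minimum of $\mathbb E|A-B|^2/N$ over couplings given $X$, and $D$ obeys the triangle inequality. Conditioning on more than $X$ can only increase $D$. Adding the same independent noise to both vectors can only decrease it.

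### 3.1 Gaussian equivalence for one layer

We need two classical facts. The Powers–Størmer inequality [13] gives, for positive semidefinite $N\times N$ matrices,

$$
\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}|A-B|\le\sqrt N\,\|A-B\|_F.\tag{5}
$$

Mehler's formula states that if $\phi$ has orthonormal Hermite coefficients $\hat\phi_p$, and $Z,Z'$ are standard Gaussians with correlation $t$, then $\mathbb E\phi(Z)\phi(Z')=\sum_p\hat\phi_p^2t^p$.

**Lemma 3.2.** *Let $\phi$ have polynomial growth, with $\mathbb E\phi(Z)=0$, $\mathbb E\phi(Z)^2=1$ and $c=\mathbb EZ\phi(Z)$. Let $G$ be an $N\times N$ correlation matrix. Let $z_i\sim\mathcal N(0,G)$ and $a_i\sim\mathcal N(0,1)$, $i\le k$, be independent. Then*

$$
\frac1NW_2^2\Big(\frac1{\sqrt k}\sum_{i}a_i\phi(z_i),\ \mathcal N\big(0,c^2G+(1-c^2)I\big)\Big)\le2\omega\Big(\frac{\|G\|_F^2}{Nk}\Big)+2\Big(\frac1N\sum_{\mu\ne\nu}G_{\mu\nu}^4\Big)^{1/2},
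$$

*where $\omega$ is concave, depends only on $\phi$, and satisfies $\omega(0^+)=0$.*

*Proof.* For a standard Brownian motion $B$, Itô's formula gives

$$
\phi(B_1)=\int_0^1\zeta_t(B_t)\,dB_t,\qquad \zeta_t(x)=\partial_x\mathbb E\phi(x+\sqrt{1-t}\,Z).
$$

The moments $m_p(t)=\mathbb E\zeta_t(B_t)^p$ are finite for $t<1$, and $\int_0^1m_2=1$.

Realize $z_i=B^i_1$, where the $B^i$ are independent Brownian motions with covariance $G$, and apply this identity to each coordinate. The sum in the lemma is then the endpoint $M_1$ of a martingale with quadratic variation $\Gamma_t\,dt$, where

$$
(\Gamma_t)_{\mu\nu}=G_{\mu\nu}\cdot\frac1k\sum_{i}a_i^2\,\zeta_t(B^i_{t,\mu})\,\zeta_t(B^i_{t,\nu}).
$$

Each entry is $G_{\mu\nu}$ times an average of $k$ i.i.d. terms, so

$$
\mathbb E\|\Gamma_t-\mathbb E\Gamma_t\|_F^2\le3m_4(t)\,\|G\|_F^2/k.\tag{6}
$$

On an enlarged probability space, $M_1=\int_0^1\Gamma_t^{1/2}d\beta_t$ for a standard Brownian motion $\beta$ in $\mathbb R^N$ [14, §3.4]. The vector $M'=\int_0^1(\mathbb E\Gamma_t)^{1/2}d\beta_t$ is Gaussian, with the same covariance $K=\mathbb E\phi(z_1)\phi(z_1)^\top$ as $M_1$. By Itô's isometry,

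$$
\frac{\mathbb E|M_1-M'|^2}N=\int_0^1\frac{\mathbb E\|\Gamma_t^{1/2}-(\mathbb E\Gamma_t)^{1/2}\|_F^2}{N}\,dt\le\omega\Big(\frac{\|G\|_F^2}{Nk}\Big),
$$

where $\omega(\eta)=\int_0^1\min\{2m_2(t),\sqrt{3\eta\, m_4(t)}\}\,dt$. The first term in the minimum comes from $\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}A+\operatorname{tr}B$, and the second from (5) and (6). Dominated convergence gives $\omega(0^+)=0$.

Finally, let $K'=c^2G+(1-c^2)I$. By Mehler's formula, $K-K'$ has zero diagonal and $|K_{\mu\nu}-K'_{\mu\nu}|\le G_{\mu\nu}^2$. Since $W_2(\mathcal N(0,K),\mathcal N(0,K'))\le\|K^{1/2}-K'^{1/2}\|_F$, inequality (5) and the triangle inequality finish the proof. ∎

### 3.2 Deep Gaussian equivalence

**Proposition 3.3.** *If $N=o(d^2)$, then $D(S,S^{\rm eq})\to0$.*

*Proof.* Put $\phi_\ell=\sigma_\ell(\sqrt{r_\ell}\,\cdot)/\sqrt{s_\ell}$, $\bar W_\ell=W_\ell/\sqrt{\Delta_\ell}$ and $v^\ell=h^\ell/\sqrt{k_\ell s_\ell}$, omitting the sample index. Then $v^\ell=\phi_\ell(\bar W_\ell v^{\ell-1})/\sqrt{k_\ell}$. By polynomial growth and induction, every moment of $|v^\ell|$ is bounded in $d$.

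*Normalization.* Lemma 3.2 requires inputs of unit norm, so define

$$
\tilde u^0=v^0,\qquad u^\ell=\tilde u^\ell/|\tilde u^\ell|,\qquad \tilde u^\ell=\phi_\ell(\bar W_\ell u^{\ell-1})/\sqrt{k_\ell},
$$

where $0/|0|$ is a fixed unit vector. For $\ell\ge1$, $|\tilde u^\ell|^2$ is an average of $k_\ell$ i.i.d. variables of mean one. For $\ell=0$, it is a Gaussian quadratic form with mean $1+o(1)$ and variance $O(1/d)$. In both cases its fourth central moment is $O(d^{-2})$. Hence

$$
\mathbb E|u^\ell-\tilde u^\ell|^2\to0,\qquad \mathbb P\big(|\tilde u^\ell|^2<\tfrac12\big)=O(d^{-2}).\tag{7}
$$

We claim that $\mathbb E|v^\ell-u^\ell|^2\to0$. For $\ell=0$ this is (7). Given the lower layers, the mean of $|v^\ell-\tilde u^\ell|^2$ is

$$
\mathbb E_w\big(\phi_\ell(w\cdot v^{\ell-1})-\phi_\ell(w\cdot u^{\ell-1})\big)^2,\qquad w\sim\mathcal N(0,I).
$$

This tends to zero with $|v^{\ell-1}-u^{\ell-1}|$. Indeed, this is clear if $\phi_\ell$ is continuous with compact support. The general case follows by approximation in $L^2(\mathcal N(0,2))$, since both arguments eventually have density at most twice that of $\mathcal N(0,2)$. The moment bounds give uniform integrability, and the claim follows by induction.

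*Near-orthogonality.* Let $G^\ell_{\mu\nu}=u^\ell_\mu\cdot u^\ell_\nu$. We claim that

$$
\mathbb E(G^\ell_{12})^4=O(d^{-2}).\tag{8}
$$

By (7), it suffices to prove this for $\tilde u^\ell_1\cdot\tilde u_2^\ell$. For $\ell=0$, use $\mathbb E(x_1\cdot x_2)^4\le9(\operatorname{tr}\Sigma^2)^2$. For $\ell\ge1$, this inner product is conditionally an average of $k_\ell$ i.i.d. terms with bounded fourth moments. By Mehler's formula their mean is at most $|G^{\ell-1}_{12}|$ in absolute value, so (8) follows by induction.

*Removing the layers.* Let $T^\ell_\mu=b_\ell\cdot u^\ell_\mu$, with $b_\ell$ an independent standard Gaussian vector, and let $c_\ell=\mathbb EZ\phi_\ell(Z)$. Condition on $X,W_1,\dots,W_{\ell-1}$. Then $(b_\ell\cdot\tilde u^\ell_\mu)_\mu$ is the sum in Lemma 3.2 with $G=G^{\ell-1}$, and $c_\ell T^{\ell-1}+\sqrt{1-c_\ell^2}\,\xi'$ has the Gaussian law appearing there. By (8),

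$$
\mathbb E\frac{\|G\|_F^2}{Nk_\ell}+\mathbb E\frac1N\sum_{\mu\ne\nu}G_{\mu\nu}^4=O\Big(\frac1d+\frac N{d^2}\Big)\to0 .
$$

The lemma, Jensen's inequality and (7) thus give

$$
D\Big(T^\ell,\ c_\ell T^{\ell-1}+\sqrt{1-c_\ell^2}\,\xi'\Big)\to0.
$$

Iterating and merging the independent noises yields $D(T^L,cT^0+\sqrt{1-c^2}\,\xi')\to0$, with $c=\prod_\ell c_\ell$.

By the first step, we may replace $u^L$ and $u^0$ by $v^L$ and $v^0=x/\sqrt{ds_0}$. Now multiply by $\sqrt{\Delta_as_L}$. Since $c_\ell^2=(\kappa_1^{(\ell)})^2\Delta_\ell s_{\ell-1}/s_\ell$, we have $\Delta_as_Lc^2=\bar\rho$ and $\Delta_as_L(1-c^2)=\epsilon_r-\Delta$. The two vectors therefore have the conditional laws of $S$ and $S^{\rm eq}$. ∎

### 3.3 From the coupling to the errors

For labels $y\in\mathbb R^N$ and any random variable $U$, let $\mathcal R(y|U)$ be the average over $m\le N$ of the least risk in predicting $y_m$ from $(X,y_{<m},U)$. Write $\mathcal R(y)$ when there is no $U$. For the target (1), later inputs are independent of the prediction problem, so

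$$
\mathcal R(y)=\frac1N\sum_{m=0}^{N-1}e_m,\tag{9}
$$

and likewise for (2).

**Lemma 3.4.** *If $\max_m\mathbb Ey_m^4\le B$, then for either loss*

$$
0\le\mathcal R(y)-\mathcal R(y|U)\le C_B\sqrt{I(y;U|X)/N}.
$$

*Proof.* Let $P_m$ and $Q_m$ be the laws of $y_m$ given $(X,y_{<m},U)$ and given $(X,y_{<m})$, and let $K_m=\mathrm{KL}(P_m\|Q_m)$. The chain rule gives $\sum_m\mathbb EK_m=I(y;U|X)$.

For the 0–1 loss, the gain from $U$ at step $m$ is at most $\mathbb E\,\mathrm{TV}(P_m,Q_m)\le\sqrt{\mathbb EK_m}$, by Pinsker's inequality.

For the quadratic loss, let $H_m=\int(\sqrt{dP_m}-\sqrt{dQ_m})^2\le\min(2,K_m)\le\sqrt{2K_m}$. Applying Cauchy–Schwarz twice, the gain is

$$
\mathbb E\Big(\int t\,d(P_m-Q_m)\Big)^2\le2\,\mathbb E\Big[H_m\int t^2\,d(P_m+Q_m)\Big]\le4\sqrt{2B\,\mathbb EK_m}.
$$

Average over $m$ and use the concavity of the square root. ∎

The remaining ingredient involves no hidden layer and is proved in Appendix A.

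**Proposition 3.5.** *System (3) has a unique solution with $\hat q>0$, and $\mathcal E$ is continuous on $(0,\infty)^2$. If $n/d\to\alpha$, the Bayes error of the shallow target (2) converges to $\mathcal E(\alpha,\epsilon_r)$.*

*Proof of Theorem 3.1.* Fix $\beta>0$ and let $N=\lfloor\beta d\rfloor$. By (9), Proposition 3.5 and dominated convergence,

$$
\mathcal R(y^{\rm eq})\to\bar{\mathcal E}(\epsilon_r):=\frac1\beta\int_0^\beta\mathcal E(t,\epsilon_r)\,dt,
$$

and $\bar{\mathcal E}$ is continuous. We show that $\mathcal R(y)$ has the same limit. By Proposition 3.3, couple $S$ and $S^{\rm eq}$ given $X$ so that $\eta=\mathbb E|S-S^{\rm eq}|^2/N\to0$. Use the same independent $\xi$ in both models.

**For classification,** let $U=(y_\mu y^{\rm eq}_\mu)_\mu$ record the disagreements. The argument of $f$ in (2) has an independent Gaussian component of variance $\epsilon_r$. The expected fraction of disagreements is therefore at most $t/\sqrt{\epsilon_r}+\eta/t^2$ for every $t>0$, and so tends to zero. Thus $U$ has entropy $o(N)$. Given $U$, the two label sequences determine each other coordinate by coordinate. Lemma 3.4 gives

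$$
\mathcal R(y)=\mathcal R(y|U)+o(1)=\mathcal R(y^{\rm eq}|U)+o(1)=\mathcal R(y^{\rm eq})+o(1).\tag{10}
$$

**For regression,** let $U=S^{\rm eq}-S+\sqrt\delta\,\xi''$, with $\delta>0$ and a fresh standard Gaussian vector $\xi''$. Then

$$
I(y;U|X)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(S^{\rm eq}-S,\delta I)\,\|\,\mathcal N(0,\delta I)\big)=\frac{N\eta}{2\delta}=o(N).
$$

Moreover, $y+U$ is the label vector of the shallow target with additional noise of variance $\delta$. Hence

$$
\mathcal R(y)=\mathcal R(y+U|U)+o(1)\le\mathcal R(y+U)+o(1)\to\bar{\mathcal E}(\epsilon_r+\delta).\tag{11}
$$

If $\Delta>0$, exchange the roles of the two models, starting from $S^{\rm eq}+\sqrt{\Delta-\delta}\,\xi$ with $\delta<\Delta$. This gives

$$
\mathcal R(y)\ge\mathcal R\big(S^{\rm eq}+\sqrt{\Delta-\delta}\,\xi\big)-o(1)\to\bar{\mathcal E}(\epsilon_r-\delta).\tag{12}
$$

Now let $\delta\to0$. If $\Delta=0$, the lower bound follows instead from the noisy case and Lemma B.1.

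**Removing the average.** We have shown that $d^{-1}\sum_{m<\beta d}e_m\to\int_0^\beta\mathcal E(t,\epsilon_r)\,dt$ for every $\beta$. By monotonicity, $e_n$ eventually lies between the averages of $e_m$ over $m/d\in[\alpha+\tau,\alpha+2\tau]$ and over $m/d\in[\alpha-2\tau,\alpha-\tau]$. Let $d\to\infty$ and then $\tau\to0$, using the continuity of $\mathcal E$. ∎

## 4. ERM with Ridge Regression

The same coupling confirms the optimality of ridge regression predicted in [1].

**Corollary 4.1.** *In the regression case of Theorem 3.1, suppose $\rho>0$. The minimizer of*

$$
\sum_{\mu\le n}\Big(y_\mu-\frac{w\cdot x_\mu}{\sqrt d}\Big)^2+\frac{\epsilon_r}\rho|w|^2,
$$

*computed on the labels of the deep network, has expected test error converging to $\mathcal E(\alpha,\epsilon_r)$.*

*Proof.* Take $N=n+1$ and $K=(\rho\,x_\mu\cdot x_\nu/d)_{\mu\nu}+\epsilon_rI$. The ridge predictor is the posterior mean in model (2). Its residual at sample $\mu$, after training on the other samples, is therefore $(Ay)_\mu$ with $A=\operatorname{diag}(1/(K^{-1})_{\mu\mu})K^{-1}$. By exchangeability, its test error is $\mathbb E|Ay|^2/N$.

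The norm $\|A\|_{\rm op}\le\max_\mu K_{\mu\mu}/\epsilon_r$ has a bounded fourth moment, because each $K_{\mu\mu}$ has fourth central moment $O(d^{-2})$. The quantity $|y-y^{\rm eq}|^2/N$ tends to zero in $L^1$ and has bounded moments, so it also tends to zero in $L^2$. Thus $\mathbb E|A(y-y^{\rm eq})|^2/N\to0$, and Proposition 3.5 concludes. ∎

## 5. Beyond Proportionally Many Samples

Let $\mathcal E_\infty$ be the value of (4) at $q=\bar\rho$. It is the limiting error in model (2) when $\theta$ is known.

**Corollary 5.1.** *For classification, and for regression with $\Delta>0$, we have $e_n\to\mathcal E_\infty$ whenever $d\ll n\ll d^2$.*

*Proof.* As $\alpha\to\infty$ in (3), $\hat q\to\infty$ and $q\to\bar\rho$. Monotonicity then gives $\limsup e_n\le\mathcal E_\infty$.

Conversely, choose $N$ with $n\ll N\ll d^2$. By (9), $e_n\ge\mathcal R(y)-ne_0/N$. The comparisons in (10) and (12) require only $N=o(d^2)$. Revealing $\theta$ bounds the shallow risks in them from below by $\mathcal E_\infty-o(1)$ and $\mathcal E_\infty-\delta$, respectively. Let $\delta\to0$. ∎

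## Conclusion

The Bayes errors of [1] follow from a coupling of the network outputs and from the stability of sequential prediction under such couplings. This route bypasses the conjectures of [1] on the posterior weights, such as non-specialization, and does not prove them. At $n\asymp d^2$ the error terms of Lemma 3.2 become of order one, in agreement with the onset of non-linear learning observed numerically in [1].

## Appendix A. The equivalent shallow network

We prove Proposition 3.5, writing $\epsilon=\epsilon_r$. Let $\mathcal J(q)=V^{-1}\mathbb Eg(\sqrt{q/V}Z)$ with $V=\bar\rho+\epsilon-q$. This function is continuous and positive on $[0,\bar\rho]$. Functions on this interval are extended continuously by constants outside it.

### A.1 Uniqueness

Substituting $q=\Psi(\hat q)$ turns (3) into

$$
\epsilon\hat q+\int\frac{\hat q\rho z}{1+\hat q\rho z}\,d\mu_\Sigma=\alpha\,\mathbb Eg\big(\sqrt{q/V}Z\big).
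$$

The left side increases strictly from $0$ to $\infty$, and $q/V$ is non-decreasing in $\hat q$. Existence, uniqueness and continuity therefore follow if the even function $g$ is non-increasing on $t>0$.

For classification, $g(t)=h(t)h(-t)$ with $h(t)=\Phi'(t)/\Phi(-t)$. One has $(\log h)'=h-t$, and the classical identity $1-h'(t)=\operatorname{Var}(Z|Z>t)$ shows that $h'<1$. Hence $(\log g)'(t)=h(t)-h(-t)-2t<0$ for $t>0$.

### A.2 Overlaps and fresh inputs

After diagonalizing and whitening $\Sigma$, model (2) reads

$$
y_\mu=f(t_\mu+\sqrt\epsilon\,\xi_\mu),\qquad t_\mu=x_\mu\cdot\theta/\sqrt d,\qquad x_\mu\sim\mathcal N(0,I),\qquad \theta\sim\mathcal N(0,\Lambda).
$$

Here $\Lambda=\operatorname{diag}(\lambda_j)$ lists the eigenvalues of $\rho\Sigma$. Let $\langle\cdot\rangle$ denote the average over independent posterior samples $\theta^1,\theta^2,\dots$. Jointly with the data, each of them has the same law as the true $\theta$ (the Nishimori identity).

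Let $p_V(y|t)$ be the density of $f(t+\sqrt VZ)$ with respect to Lebesgue or counting measure, and put $p=p_\epsilon$. Primes denote $t$-derivatives. Direct computation gives

$$
\int\frac{p_V'(y|t)^2}{p_V(y|t)}\,dy=\frac{g(t/\sqrt V)}V.\tag{13}
$$

Set $u_\mu=(p'/p)(y_\mu|t_\mu)$ and $w_\mu=(p''/p)(y_\mu|t_\mu)$. At the true $\theta$, these are the conditional means of $\xi_\mu/\sqrt\epsilon$ and $(\xi_\mu^2-1)/\epsilon$ given $(y_\mu,t_\mu)$. So they have bounded moments, and given $(X,\theta)$ they are centered and independent across $\mu$.

Put $m=\langle\theta\rangle$, $R_{ab}=\theta^a\cdot\theta^b/d$ and $q_n=\min(|m|^2/d,\bar\rho)$. The likelihood is log-concave, so the Brascamp–Lieb inequality [15] bounds the posterior covariance $\Gamma$ by the prior covariance $\Lambda$. Therefore

$$
\mathbb E\big\langle(R_{12}-|m|^2/d)^2\big\rangle=\frac{\mathbb E[\operatorname{tr}\Gamma^2+2m^\top\Gamma m]}{d^2}\le\frac{3\operatorname{tr}\Lambda^2}{d^2}\to0 .
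$$

Also $R_{11}\to\bar\rho$ in $L^2$ by the Nishimori identity, and $|m|^2/d\le\langle R_{11}\rangle$. Thus $R_{12}$, $m\cdot\theta^1/d$ and $|m|^2/d$ all differ from $q_n$ by $o(1)$ in $L^2$.

Take fresh inputs $x,\tilde x$. Let $(t,\tilde t)$ and $(\omega,\tilde\omega)$ be their inner products with $\theta/\sqrt d$ and $m/\sqrt d$, respectively. For bounded continuous $F$,

$$
\langle F(t,\tilde t)\rangle-\mathbb E_{Z,\tilde Z}F\big(\omega+\sqrt{\bar\rho-q_n}\,Z,\ \tilde\omega+\sqrt{\bar\rho-q_n}\,\tilde Z\big)\to0\quad\text{in }L^2.\tag{14}
$$

To see this, expand the square using two replicas and integrate over $x,\tilde x$ first. Each of the three terms is the same bounded continuous function of a $2\times2$ covariance matrix. In each term that matrix has diagonal $\bar\rho+o(1)$ and off-diagonal $q_n+o(1)$ in probability, so the terms cancel.

By (14), the Bayes classification error is $\mathbb E\,\Phi\big(-|\omega|/\sqrt{\bar\rho+\epsilon-q_n}\big)+o(1)$. The Bayes regression error is $\epsilon+\mathbb E\operatorname{tr}\Gamma/d=\bar\rho+\epsilon-\mathbb Eq_n+o(1)$. Given the data, $\omega\sim\mathcal N(0,|m|^2/d)$, and two centered jointly Gaussian variables of correlation $r$ have opposite signs with probability $\arccos(r)/\pi$. Both errors therefore converge to (4) once we show that $q_n\to q$ in probability.

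### A.3 Removing two samples

Let $\hat Q_{ab}=d^{-1}\sum_\mu u^a_\mu u^b_\mu$ and $\hat q_n=\alpha\mathcal J(q_n)$. We claim that

$$
\mathbb E\big\langle(\hat Q_{12}-\hat q_n)^2\big\rangle\to0.\tag{15}
$$

By exchangeability of the samples, the left side equals

$$
\alpha^2\,\mathbb E\big[\langle u_1u_2\rangle^2-2\mathcal J(q_n)\langle u_1\rangle^2+\mathcal J(q_n)^2\big]+o(1).\tag{16}
$$

Mark with $\circ$ the quantities computed without samples 1 and 2. Pass to a subsequence along which $q^\circ$ converges in law to some $Q$. For fixed $(y_1,y_2)$ and $i,j\in\{0,1\}$, (14) gives

$$
P_{ij}:=\big\langle p^{(i)}(y_1|t_1)\,p^{(j)}(y_2|t_2)\big\rangle^\circ=p^{(i)}_{V^\circ}(y_1|\omega_1^\circ)\,p^{(j)}_{V^\circ}(y_2|\omega_2^\circ)+o_{\mathbb P}(1),
$$

where $V^\circ=\bar\rho+\epsilon-q^\circ$. Now $P_{00}$ is the conditional density of the two labels given the rest of the data, and

$$
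\langle u_1\rangle=\frac{P_{10}}{P_{00}},\qquad\langle u_1u_2\rangle=\frac{P_{11}}{P_{00}},\qquad\langle|R_{12}-q^\circ|\rangle\le\frac{C\langle|R_{12}-q^\circ|\rangle^\circ}{P_{00}^2}.
$$

Integrate a non-negative bounded continuous function of these quantities and of $q^\circ$ against $P_{00}\,dy_1dy_2$, and apply Fatou's lemma. This shows that $q_n-q^\circ\to0$ in probability and that

$$
(q_n,\langle u_1\rangle,\langle u_1u_2\rangle)\to(Q,U_1,U_1U_2)\quad\text{in law}.
$$

Given $Q$, the $U_\mu$ are independent copies of $(p_V'/p_V)(y|\omega)$, where $V=\bar\rho+\epsilon-Q$, $\omega\sim\mathcal N(0,Q)$ and $y\sim p_V(\cdot|\omega)$. By (13), $\mathbb E[U_\mu^2|Q]=\mathcal J(Q)$. The moment bounds allow passage to the limit in (16), and the limit is zero. This proves (15).

### A.4 The self-consistent equation

Integration by parts in the prior gives $\langle\theta_j\rangle=\lambda_j\sum_\mu x_{\mu j}\langle u_\mu\rangle/\sqrt d$. Multiply by $\langle\theta^2_jF(R_{23})\rangle$, where $F$ is bounded and superscripts label replicas.

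If $\mathcal Z$ is the marginal likelihood, the labels and three replicas have joint density $\mathcal Z^{-2}\prod_{a\le3}\prod_\mu p(y_\mu|t^a_\mu)$ relative to $dy$ and the prior. Gaussian integration by parts in each $x_{\mu j}$ therefore yields

$$
\mathbb E\langle\theta^1_j\theta^2_jF(R_{23})\rangle=\lambda_j\,\mathbb E\Big\langle\theta_j^2F(R_{23})\Big[\frac{\sum_\mu w^1_\mu}{d}\,\theta^1_j+\hat Q_{12}\theta^2_j+\hat Q_{13}\theta_j^3-2\hat Q_{14}\theta^4_j\Big]\Big\rangle .
$$

Choose $F=\psi/(1+\lambda_j\alpha\mathcal J)$, with $\psi$ continuous on $[0,\bar\rho]$. Both $F$ and $\lambda_jF$ are bounded and equicontinuous, uniformly in $j$.

The average $d^{-1}\sum_\mu w^1_\mu$ tends to zero in $L^2$. By (15) and Cauchy–Schwarz, we may replace every $\hat Q_{1a}$ by $\hat q_n$, and then $R_{23}$ by $q_n$. The error is $o(1)\lambda_j$, uniformly in $j$. The identity becomes

$$
\mathbb E\big[F(q_n)|m_j|^2\big]=\mathbb E\big[F(q_n)\lambda_j\hat q_n\big(\langle|\theta_j|^2\rangle-|m_j|^2\big)\big]+o(1)\lambda_j.
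$$

Rearranging and averaging over $j$ gives

$$
\mathbb E[\psi(q_n)q_n]=\mathbb E\Big\langle\psi(q_n)\,\frac1d\sum_j\frac{\lambda_j\hat q_n}{1+\lambda_j\hat q_n}|\theta_j|^2\Big\rangle+o(1).
$$

Under $\mathbb E\langle\cdot\rangle$, $\theta$ has the prior law. With a deterministic $t$ in place of $\hat q_n$, the average over $j$ thus has variance $O(1/d)$ and converges to $\Psi(t)$. By monotonicity in $t$, this convergence is uniform on compact sets, in $L^1$. Therefore

$$
\mathbb E\big[\psi(q_n)\big(q_n-\Psi(\alpha\mathcal J(q_n))\big)\big]\to0.
$$

Take $\psi(t)=t-\Psi(\alpha\mathcal J(t))$. Its only zero is $q$ by A.1, so $q_n\to q$ in probability. ∎

## Appendix B. Noiseless regression

Exact real labels can carry information at arbitrarily small scales, which a Wasserstein bound does not detect. This appendix is needed only for regression with $\Delta=0$.

We use one elementary fact. If two prediction problems with bounded fourth moments can be coupled to coincide with probability $1-o(1)$, their quadratic Bayes risks differ by $o(1)$. To see it, clip the optimal predictor of one problem at a large constant and use it in the other.

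### B.1 Smooth activations

**Lemma B.1.** *Under (R), for $N=O(d)$ and $0<\delta\le1$, we have $\mathcal R(S+\sqrt\delta\,\xi)\le\mathcal R(S)+C\sqrt\delta+o(1)$.*

*Proof.* We show that a slight modification of $S$ has Fisher information $O(N)$.

Let $\ell$ be the last non-linear layer. In the notation of Section 3.2, put $\phi=\phi_\ell$ and $v_\mu=v^{\ell-1}_\mu$. Then $S_\mu=\sum_ib_i\phi(w_i\cdot v_\mu)$, where the $w_i$ are the rows of $\bar W_\ell$. The vector $b$ collects the later layers and has conditionally i.i.d. Gaussian entries. With probability $1-o(1)$,

$$
|b|^2\asymp1,\quad\max_ib_i^2=O\Big(\frac{\log d}d\Big),\quad\max_\mu\big||v_\mu|-1\big|=o(1),\quad\max_{\mu\ne\nu}|v_\mu\cdot v_\nu|=O(d^{-1/3}).\tag{17}
$$

The last two bounds follow by induction on the layers and a union bound. Each inner product is within $O(d^{-1/2})$ of its conditional mean in every $L^p$. For $\mu\ne\nu$, oddness and Mehler's formula bound that mean by a constant times the previous inner product.

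Condition on $X$, $b$ and $(v_\mu)$ satisfying (17). Let $G$ be the Gram matrix of the $v_\mu$ and $\hat G$ their correlation matrix. Bounding row sums gives $\|G\|_{\rm op}=O(d^{2/3})$.

*Non-degeneracy.* Let $J$ be the Jacobian of $w\mapsto S$. Then

$$
M:=JJ^\top=\sum_ib_i^2D_iGD_i,\qquad D_i=\operatorname{diag}\big(\phi'(w_i\cdot v_\mu)\big)_\mu .
$$

Let $\beta_p(r)$ be the Hermite coefficients of $\phi'(r\,\cdot)$, and put $E_p=\operatorname{diag}(|v_\mu|\beta_p(|v_\mu|))$. Mehler's formula gives $\mathbb EM=|b|^2\sum_pE_p\hat G^{\circ(p+1)}E_p$, where $\circ$ denotes entrywise powers. Every term is positive semidefinite.

Since $\phi'$ is bounded and non-constant, $\beta_p(1)\ne0$ for some $p\ge3$. For this $p$, $\|\hat G^{\circ(p+1)}-I\|_{\rm op}=O(Nd^{-4/3})\to0$. Hence $\mathbb EM\succeq\kappa I$ for a constant $\kappa>0$.

The summands of $M$ are independent and positive semidefinite, with norms at most $B=O(d^{-1/3}\log d)$. The matrix Chernoff bound [16] gives $\mathbb P(\lambda_{\min}(M)\le\kappa/2)\le Ne^{-\kappa/(8B)}\to0$.

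*Integration by parts.* For a direction $e=(e_i)$ in weight space,

$$
\|\partial_eJ\|_F^2\le C\sum_{i,\mu}b_i^2(e_i\cdot v_\mu)^2.
$$

For unit $e$ this is at most $C\max_ib_i^2\|G\|_{\rm op}\le C$. Its sum over an orthonormal basis is at most $CN$.

Let $\chi\in[0,1]$ be a Lipschitz function of the least singular value of $J$, equal to $0$ when $\lambda_{\min}(M)\le\kappa/4$ and to $1$ when $\lambda_{\min}(M)\ge\kappa/2$. Then $|\nabla\chi|\le C$, and $A=\chi J^\top M^{-1}$ satisfies

$$
JA=\chi I,\qquad\|A\|_F^2+\sum_e\|\partial_eA\|_F^2\le CN.
$$

The Gaussian divergence $\partial^*A=A^\top w-\operatorname{div}A$ has second moment at most $\mathbb E\|A\|_F^2+\sum_e\mathbb E\|\partial_eA\|_F^2$ [17, §1.3]. For every test function $F$, integration by parts therefore gives

$$
\mathbb E[\chi^2\nabla F(S)]=\mathbb E[\chi F(S)\,\Xi],\qquad\Xi=\partial^*A-M^{-1}J\nabla\chi,\qquad\mathbb E|\Xi|^2\le CN.
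$$

Let $\tilde S$ have the law of $S$ reweighted by $\chi^2/\mathbb E\chi^2$. Its score is the conditional mean of $-\Xi/\chi$, so its Fisher information is at most $CN$. When (17) fails, take $\tilde S$ to be standard Gaussian instead. Then $\tilde S$ has bounded fourth moments and can be coupled to equal $S$ with probability $1-o(1)$.

*Adding noise.* De Bruijn's identity states that the entropy of $\tilde S+\sqrt t\,\xi$ grows at half the rate of its Fisher information, and the latter is non-increasing in $t$ [18]. Since $\xi$ is independent of $(X,b,v)$,

$$
I(\tilde S+\sqrt\delta\xi;\xi\,|X)\le I(\tilde S+\sqrt\delta\xi;\xi\,|X,b,v)\le C\delta N.
$$

Lemma 3.4 with $U=\xi$ gives $\mathcal R(\tilde S+\sqrt\delta\xi)\le\mathcal R(\tilde S)+C\sqrt\delta$. Replacing $\tilde S$ by $S$ costs $o(1)$. ∎

### B.2 Some regularity is necessary

Take $L=1$, $\sigma_1=\operatorname{sign}$, $\Sigma=I$, $\Delta_1=\Delta_a=1$, $\Delta=0$ and $k=k_1=\lfloor d/2\rfloor$. Formula (4) predicts a regression error of at least $\epsilon_r=1-2/\pi$ for every $\alpha$. In fact $\limsup e_n=O(\alpha^{-1/2})$ for large $\alpha$.

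Write $y=Ha/\sqrt k$, where $H\in\{\pm1\}^{n\times k}$ has rows $h^1_\mu$. The coordinates of $a$ are almost surely linearly independent over $\mathbb Q$. The rational relations among the labels thus determine the left kernel of $H$, and hence its column space.

Next, this space contains no sign vectors other than the columns and their negatives, a phenomenon known for i.i.d. signs from [19]. With high probability, the spectrum of $W_1W_1^\top/d$ lies in a fixed compact subset of $(0,\infty)$. Fix two neurons and condition on the other pre-activations. With probability at least $1/2$, each of the four sign patterns of the pair then has conditional probability at least $2p_0$, for a constant $p_0>0$. If $c\in\mathbb R^k$ is non-zero at both neurons, these patterns give at least three distinct values of $c\cdot h^1$. Hence $\mathbb P(|c\cdot h^1|\ne1)\ge p_0$.

The sets $\{h:|c\cdot h|\ne1\}$ form a class of VC dimension $O(k)$. By the $\varepsilon$-net theorem [20], for large $\alpha$ the sample meets, with high probability, every such set of probability at least $p_0$. So $Hc$ is a sign vector only when $c$ is a signed coordinate vector. In particular $H$ is injective.

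The learner therefore recovers $H$ and $a$, up to a signed permutation of the neurons. Put $\hat w_i=\sum_\mu H_{\mu i}x_\mu$. Its expected angle with the $i$-th row of $W_1$ is $O(\alpha^{-1/2})$. The predictor $\sum_ia_i\operatorname{sign}(\hat w_i\cdot x)/\sqrt k$ is invariant under signed permutations, and its mean squared error is $4/\pi$ times that angle. This proves the claim.
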